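# Credal sets of complete comparative probabilities: factorial growth and projective universality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider comparative probability assessments on $n$ atoms in which every two events are compared, and study the polytope of compatible probability measures. We show that the largest possible number of extreme points lies between $(2/\pi)^n\,n!\,e^{-O(\log^3 n)}$ and $n\cdot n!$. The lower bound holds for orders without ties. The upper bound is a special case of one for arbitrary compatible assessments, in which the factor $2^n$ in the bound $n!\,2^n$ of Erreygers and Miranda is replaced by $n$ times the largest number of pairwise incomparable events. We also show that, when ties are allowed, every rational polytope is projectively equivalent to the credal set of a complete assessment, on a number of atoms that is polynomial in the binary length of its defining inequalities.

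*Keywords:* Comparative probabilities, credal sets, extreme points, additive linear orders, universality

## 1. Introduction

Comparative probability, which goes back to de Finetti [4], describes beliefs by saying which of two events is the more likely. The classical setting is the *complete* one, where such a judgement is given for every pair of events. On a finite space, Kraft, Pratt and Seidenberg [11] determined when a complete order comes from a probability measure. This measure is usually not unique, so even a complete order is a model of imprecise probability: it determines a polytope of measures, its *credal set*.

The extreme points of such polytopes have been studied for incomplete assessments. Miranda and Destercke [13] proved that comparisons between single atoms give at most $2^{n-1}$ of them, each uniform on its support. Erreygers and Miranda [7] obtained the bound $n!\,2^n$ for arbitrary comparisons, and identified several classes of assessments whose structure makes the extreme points few and easy to describe.

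Completeness is the oldest structural assumption in the subject, and it is natural to ask whether it has the same effect. The credal sets of complete orders were introduced by Fine and Gill [8]. Later work has concentrated on their facets, that is, on the judgements that cannot be omitted [3, 9, 12]. For orders without ties, Chevyrev, Searles and Slinko [3] showed that there can be a Fibonacci number of facets, and that there are $O(1.71^n)$. For the extreme points in the complete case, we know of no earlier superexponential lower bound and of no stated improvement on $n!\,2^n$.

In this paper we determine how much completeness restricts the number of extreme points and the shape of the credal set. Let $V(n)$ be the largest number of extreme points for a complete assessment on $n$ atoms. We prove that

$$
(2/\pi)^n\,n!\,e^{-O(\log^3 n)}\;\le\;V(n)\;\le\;n\cdot n!. \tag{1}
$$

Thus, completeness removes the exponential factor from the bound in [7], but the factorial remains. We also prove that, up to projective equivalence, the non-empty credal sets of complete assessments, with ties allowed, are exactly the rational polytopes.

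The closest precedent for the lower bound is the recent construction by Castillo and Ferroni [2] of 0/1-polytopes with almost $n!$ facets, and we use their inequalities. Their construction does not apply directly. Two 0/1 vectors differ by a vector that is itself a comparison of events, and a complete order must decide that comparison too. Most of our work goes into keeping such unwanted comparisons harmless.

Section 2 fixes the notation. Sections 3 and 4 establish the two sides of (1), and Section 5 deals with the shape of the credal set. Sections 6 and 7 contain related remarks and open questions. All proofs are in the appendix.

## 2. Complete assessments and their credal sets

Let $\mathcal X$ be a set of $n$ atoms and $\Sigma_{\mathcal X}$ the set of probability mass functions on it. We write $p(A):=\sum_{x\in A}p(x)$. An *assessment* $\mathcal C$ is a set of pairs $(A,B)$ of events, and its credal set is

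$$
\mathcal M_{\mathcal C}:=\{p\in\Sigma_{\mathcal X}: p(A)\ge p(B)\text{ for all }(A,B)\in\mathcal C\}.
$$

The assessment is *compatible* if $\mathcal M_{\mathcal C}\neq\emptyset$. It is *complete* if it contains $(A,B)$ or $(B,A)$ for all events $A$ and $B$; if it contains both and $A\ne B$, we speak of a *tie*. A positive weight vector $q$ that gives different weights to different events induces a complete assessment $\{(A,B):q(A)\ge q(B)\}$ without ties, called an *additive linear order*.

**Running example.** Let $\mathcal X=\{1,2,3\}$ and $q=(1,2,4)$. The credal set of this order is determined by $p(1)\ge0$, $p(2)\ge p(1)$ and $p(3)\ge p(1)+p(2)$. Its extreme points are $(0,0,1)$, $(0,\frac12,\frac12)$ and $(\frac14,\frac14,\frac12)$.

A vector is *ternary* if its entries lie in $\{-1,0,1\}$. The ternary vectors are exactly the differences $\mathbb I_A-\mathbb I_B$ of indicators, so a judgement is an inequality $p\cdot v\ge0$ with $v$ ternary.

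Given a compatible assessment, we call $A$ and $B$ *incomparable* if $p(A)-p(B)$ takes both positive and negative values on $\mathcal M_{\mathcal C}$, and *comparable* otherwise. Our first lemma allows us to break ties without losing extreme points.

**Lemma 1.** *For every compatible assessment $\mathcal C$ there is a set $\mathcal T$ of ternary vectors, containing the unit vectors, such that*

1. *some $q\in\mathbb R^n$ satisfies $q\cdot v>0$ for all $v\in\mathcal T$;*
2. *if $A\ne B$ are comparable, then $\mathbb I_A-\mathbb I_B$ or its negative belongs to $\mathcal T$;*
3. *$\mathcal M_{\mathcal C}$ is a face of $\{p\in\Sigma_{\mathcal X}:p\cdot v\ge0\text{ for all }v\in\mathcal T\}$.*

*In particular, if $\mathcal C$ is complete, then $\mathcal M_{\mathcal C}$ is a face of the credal set of an additive linear order on $\mathcal X$.*

## 3. An upper bound in terms of incomparable events

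The *width* $w(\mathcal C)$ of a compatible assessment is the largest size of a family of pairwise incomparable events. A complete assessment has width one.

**Theorem 2.** *For every compatible assessment $\mathcal C$ on $n$ atoms,*

$$
|\operatorname{ext}(\mathcal M_{\mathcal C})|\le n\cdot n!\cdot w(\mathcal C).
$$

**Corollary 3.** *For every $n\ge 1$, $V(n)\le n\cdot n!$.*

The bound in [7] adapts the volume argument of Derks and Kuipers [6] and Wallner [19]. That argument packs one lattice simplex for each extreme point into $[-1,1]^n$, and the factor $2^n$ is the volume of this cube.

We apply the argument to a different polyhedron, formed by the weight vectors that satisfy every judgement in $\mathcal T$ with a margin of one. The resulting simplices contain no two points whose difference lies in $\mathcal T$. Folding them into the unit cube, as in Blichfeldt's principle, therefore covers almost every point at most $w(\mathcal C)$ times.

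**Running example.** The polyhedron has the single vertex $(1,2,4)$. Its three unbounded edges have directions $(0,0,1)$, $(0,1,1)$ and $(1,1,2)$, which are multiples of the extreme points.

## 4. Complete assessments with many extreme points

### 4.1. Prescribing part of an order

If two judgements of an additive linear order differ by a non-zero ternary vector, then one of them follows from the other and a third. We therefore look for configurations in which no such differences occur.

Call an affine subspace $\mathcal A\subseteq\mathbb R^k$ *separated* if its direction space $\mathcal A-\mathcal A$ contains no non-zero ternary vector.

**Lemma 4.** *Let $\mathcal A\subseteq\mathbb R^k$ be separated, and let $S$ be the set of its ternary points, with $|S|\ge2$. Then there is an additive linear order on $k+1$ atoms whose credal set has at least as many extreme points as $\operatorname{conv}(S)$ has facets.*

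**Running example.** The plane $v_1+2v_2+4v_3=1$ is separated. Its ternary points are $(1,0,0)$, $(-1,1,0)$ and $(-1,-1,1)$, the three judgements that we found before.

### 4.2. Encoding the alternating permutations

Fix integers $d\ge3$ and $L$ with $2^{L-2}\ge d$, and let

$$
\omega:=(1,1,1,2,4,\dots,2^{L-3})\in\mathbb Z^L.
$$

Take real variables $c_1,\dots,c_d$, $b_1,\dots,b_L$ and $y_{ij}$ for $1\le i<j\le L$, subject to

$$
c_1+\dots+c_d=\omega\cdot b. \tag{2}
$$

Put $\bar c_j:=c_j$ for odd $j$ and $\bar c_j:=1-c_j$ for even $j$. Let $\iota$ be the affine map with coordinates

$$
\begin{aligned}
&2\bar c_1-1,\qquad \bar c_j+2\bar c_{j+1}-1\quad(1\le j<d),\qquad \bar c_d;\\
&b_i,\qquad 2b_i-1\quad(1\le i\le L);\\
&y_{ij},\qquad 2(b_i+b_j-2y_{ij})-1\quad(1\le i<j\le L).
\end{aligned} \tag{3}
$$

There are $d+1+L(L+1)$ coordinates. Let $\mathcal A$ be the image under $\iota$ of the hyperplane (2).

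**Lemma 5.** *The map $\iota$ is injective and $\mathcal A$ is separated. The ternary points of $\mathcal A$ are the images of the solutions of (2) with*

$$
c\in\{0,1\}^d,\qquad c_1\le c_2\ge c_3\le\cdots,\qquad b\in\{0,1\}^L,\qquad y_{ij}=b_ib_j. \tag{4}
$$

The first line of (3) is a form of the signed binary expansions behind the Fibonacci bound in [3]. It encodes the vertices of the order polytope of a zigzag [17] at a cost of about one atom per variable. The other two lines linearise the products of the bits, as in [14].

Let $E_d$ be the number of *alternating* permutations $\sigma$ of $\{1,\dots,d\}$, meaning those with $\sigma_1>\sigma_2<\sigma_3>\cdots$. By André's theorem, $E_d\sim\frac4\pi(2/\pi)^d\,d!$; see [18].

**Lemma 6.** *The convex hull of the solutions of (2) and (4) has at least $E_d$ facets.*

As in [2], the facets express that any $k$ distinct positive integers sum to at least $k(k+1)/2$. Castillo and Ferroni add extra points to make such inequalities facet-defining. We cannot add points freely, because the subspace must stay separated. The two spare bits $b_1$ and $b_2$ take over that role.

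Together, these three lemmas give our first main result.

**Theorem 7.** *Let $L:=\lceil\log_2n\rceil+2$ and $d:=n-L(L+1)-2$. If $d\ge3$, then there is an additive linear order on $n$ atoms whose credal set has at least $E_d$ extreme points. Consequently, (1) holds as $n\to\infty$, and*

$$
\log V(n)=n\log n+O(n).
$$

In particular, the number of extreme points is not bounded by any polynomial in the number $4^n$ of pairs of events. For a concrete instance, Lemmas 4–6 with $d=32$ and $L=7$ give an order on $90$ atoms with at least $E_{32}>10^{29}>2^{90}$ extreme points.

## 5. The shape of the credal set

Polytopes are non-empty throughout this section. Two polytopes $P$ and $P'$ are *projectively equivalent* if the cones generated by $\{1\}\times P$ and $\{1\}\times P'$ are linearly isomorphic. They then have the same face lattice. Every non-empty comparative credal set is a rational polytope, and we now prove a converse for complete assessments.

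Let $P\subseteq\mathbb R^d$, with $d\ge1$, be a full-dimensional rational polytope. Write

$$
P=\{x:u_1(x)\ge0,\dots,u_m(x)\ge0\},
$$

where the $u_k$ are rational affine functions, scaled so that $u_k\le1$ on $P$. By *size* we mean binary encoding length, and *polynomial* means bounded by a fixed polynomial in the size of this description. An affine function is *one-signed* if it is non-negative on all of $P$ or non-positive on all of $P$.

### 5.1. Atoms as affine functions

We let the weight of each atom be an affine function on $P$. The next lemma lists what these functions must satisfy.

**Lemma 8.** *Let $g=(g_1,\dots,g_r)$ be affine functions, let $N\ge2$ be an integer, and put $Z:=\mathbb Z^r\cap[-N,N]^r$. Suppose that*

1. *$v\cdot g$ is one-signed for every $v\in Z$;*
2. *each $u_k$ equals $v\cdot g$ for some $v\in Z$;*
3. *the space $\{v\in\mathbb R^r:v\cdot g=0\}$ is spanned by elements of $Z$.*

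*Then $P$ is projectively equivalent to the credal set of a complete assessment on $r(\lceil\log_2N\rceil+1)$ atoms.*

### 5.2. Excluding unwanted comparisons

Let $\mathcal N:=\{c\in\mathbb R^m:c\cdot u\text{ is constant}\}$. Choose a basis $R\subseteq\mathbb Z^m$ of $\mathcal N$, of polynomial size, such that the constant $a\cdot u$ is an integer for each $a\in R$. Let $Y:=R\cup\{e_1,\dots,e_m\}$, where the $e_k$ are the unit vectors. These are the combinations that the order must be able to express.

Call $c\in\mathbb Z^m$ *harmless* if $c\in\mathcal N$ or $c=\pm e_k$ for some $k$. In that case $j+c\cdot u$ is one-signed for every integer $j$. The next lemma retains $Y$ and excludes everything that is not harmless. We write $\|\cdot\|$ for the maximum norm.

**Lemma 9.** *There are an integer $h\ge0$ and an invertible rational matrix $\Phi$ of order $m+h$ and polynomial size such that*

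1. *if $(c,t)\in\mathbb Z^m\times\mathbb Z^h$ and $\|\Phi(c,t)\|\le1$, then $c$ is harmless;*
2. *$\|\Phi(0,e_i)\|<1$ for $i=1,\dots,h$;*
3. *for each $a\in Y$ there is a $t_a\in\mathbb Z^h$ of polynomial size with $\|\Phi(a,t_a)\|<1$.*

Lemma 9 controls the points of a sparse lattice in a cube, whereas Lemma 8 concerns all the integer points of a cube. One extra dimension bridges this gap. The device is close to the approximation of lattices by projections of the cubic lattice in [16].

**Lemma 10.** *For every invertible rational matrix $\Phi$ of order $s$ there is an integer matrix $\Gamma$ of order $s+1$, of size polynomial in that of $\Phi$, such that*

$$
\Psi_N:=N\begin{pmatrix}\Phi&0\\0&0\end{pmatrix}+\Gamma
$$

*has determinant $\pm1$ for every $N$.*

These lemmas lead to our second main result.

**Theorem 11.** *Every rational polytope is projectively equivalent to the credal set of a complete assessment, with ties allowed. The number of atoms can be taken polynomial in the size of a system of inequalities that defines the polytope.*

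**Corollary 12.**

1. *Every rational polytope is projectively equivalent to a face of the credal set of an additive linear order.*
2. *For every compatible assessment with $n$ atoms and $m$ judgements, there is a complete assessment on $(n+m)^{O(1)}$ atoms with a projectively equivalent credal set.*

## 6. Connection with other fields

Additive linear orders correspond to the regions, within the positive orthant, of the arrangement of all hyperplanes with ternary normals. They are also known as coherent Boolean term orders [12]. In that language, (1) bounds the largest number of extreme rays of a region, and Theorem 11 identifies the projective types of the faces of these arrangements.

The regions in Theorem 7 are exceptional. Fukuda, Tamura and Tokuyama [10] proved that the $k$-dimensional cells of an arrangement or oriented matroid have on average at most $2^k$ vertices. Since our arrangement looks the same in every orthant, an additive linear order has on average at most $2^{n-1}$ extreme points.

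Theorem 11 is in the spirit of the universality theorems for travelling salesman polytopes [1] and three-way transportation polytopes [5]. The additional difficulty here is that the defining inequalities cannot be selected, since every pair of events contributes one.

## 7. Conclusions

Comparing all pairs of events brings the general upper bound on the number of extreme points down to $n\cdot n!$, and this is within an exponential factor of the truth. When ties are allowed, it places no restriction beyond rationality on the projective type of the credal set. The simple descriptions found in [7, 13] for special assessments therefore do not extend to the complete case.

Two questions remain open. We have not determined the exponential factor in (1): the limit points of $(V(n)/n!)^{1/n}$ lie in $[2/\pi,1]$, and we do not claim that either end is the true value. We also do not know whether projective equivalence in Theorem 11 can be strengthened to affine equivalence.

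## Appendix: Proofs

**Proof of Lemma 1.** Let $\mathcal T_+$ be the set of ternary vectors $v$ for which $p\mapsto p\cdot v$ is non-negative and not identically zero on $\mathcal M_{\mathcal C}$. Let $\mathcal T_0$ be the set of non-zero ternary vectors for which it is identically zero. The vector $y:=(1,2,\dots,2^{n-1})$ is orthogonal to no non-zero ternary vector. Define

$$
\mathcal T:=\mathcal T_+\cup\{v\in\mathcal T_0:y\cdot v>0\}.
$$

This set contains the unit vectors and satisfies item 2. For item 1, take $q:=p^\circ+\varepsilon y$, with $p^\circ$ in the relative interior of $\mathcal M_{\mathcal C}$ and $\varepsilon>0$ small.

For item 3, consider the face obtained by imposing equality for all $v\in\mathcal T\cap\mathcal T_0$. It contains $\mathcal M_{\mathcal C}$. Its members also satisfy every judgement of $\mathcal C$, because the vector of such a judgement lies in $\mathcal T_+\cup\mathcal T_0\cup\{0\}$.

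If $\mathcal C$ is complete, items 1 and 2 show that $q$ is orthogonal to no non-zero ternary vector, and that $\mathcal T$ consists of all ternary $v$ with $q\cdot v>0$. Hence $\mathcal T$ describes the additive linear order induced by $q$. ∎

**Proof of Theorem 2.** Take $\mathcal T$ from Lemma 1. It suffices to bound the number of extreme rays of the pointed cone

$$
K:=\{p\in\mathbb R^n:p\cdot v\ge0\text{ for all }v\in\mathcal T\}.
$$

Fix $\varepsilon>0$. Choose numbers $\beta_v\in[1,1+\varepsilon]$ such that no $n+1$ of the hyperplanes $p\cdot v=\beta_v$ have a common point. This only requires avoiding finitely many non-trivial linear conditions on the $\beta_v$. Let

$$
D:=\{p\in\mathbb R^n:p\cdot v\ge\beta_v\text{ for all }v\in\mathcal T\}.
$$

By Lemma 1, $D$ is non-empty. It has recession cone $K$, and each of its vertices has exactly $n$ tight constraints and $n$ edges.

Every extreme ray of $K$ is the direction of an unbounded edge of $D$. To see this, take a linear functional that is non-negative on $K$ and vanishes there exactly on the ray. The face of $D$ on which it is minimal has this ray as its recession cone, and an unbounded pointed polyhedron has an unbounded edge. So if $D$ has $f$ vertices, then $|\operatorname{ext}(\mathcal M_{\mathcal C})|\le nf$.

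For a vertex $p$ of $D$ with tight vectors $v_1,\dots,v_n$, put

$$
\Delta_p:=\Big\{\sum_{i}\lambda_iv_i:\lambda_i>0,\ \sum_i\lambda_i<\frac1{1+\varepsilon}\Big\}\subseteq(-1,1)^n.
$$

The $v_i$ are linearly independent integer vectors, so $\Delta_p$ has volume at least $(1+\varepsilon)^{-n}/n!$. For $x\in\Delta_p$, the vertex $p$ is the unique minimiser of $p'\mapsto p'\cdot x$ on $D$. Hence these simplices are pairwise disjoint. Let $\Delta$ be their union.

Take $x\in\Delta_p$ and $x'\in\Delta$. Then $p\cdot x=\sum_i\lambda_i\beta_{v_i}<1$. Moreover $p\cdot x'\ge0$, because $x'$ is a positive combination of elements of $\mathcal T$. Thus $p\cdot(x-x')<1$, and as $p\in D$, it follows that $x-x'\notin\mathcal T$.

By item 2 of Lemma 1, for each $y\in(0,1)^n$ the events $A$ with $y-\mathbb I_A\in\Delta$ are therefore pairwise incomparable. We obtain

$$
\frac{f}{(1+\varepsilon)^n\,n!}\le\operatorname{vol}\Delta=\int_{(0,1)^n}|\{A:y-\mathbb I_A\in\Delta\}|\,dy\le w(\mathcal C).
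$$

So $|\operatorname{ext}(\mathcal M_{\mathcal C})|\le(1+\varepsilon)^n\,n\cdot n!\,w(\mathcal C)$ for every $\varepsilon>0$. This proves the theorem, and Corollary 3 is the case $w(\mathcal C)=1$. ∎

**Proof of Lemma 4.** Let $F\subseteq\mathbb R^{k+1}$ be the linear span of $\{1\}\times\mathcal A$. Its vectors with first coordinate $0$ form $\{0\}\times(\mathcal A-\mathcal A)$, and those with first coordinate $1$ form $\{1\}\times\mathcal A$. As $\mathcal A$ is separated, the non-zero ternary vectors in $F$ are exactly $\pm(1,s)$ with $s\in S$.

Choose $W\in F^\perp$ that is orthogonal to no ternary vector outside $F$. Let $q:=W+\varepsilon(1,0,\dots,0)$, with $\varepsilon>0$ so small that $q\cdot v$ has the sign of $W\cdot v$ for all ternary $v\notin F$. Since $q\cdot(1,s)=\varepsilon$ for $s\in S$, no non-zero ternary vector is orthogonal to $q$.

Let $C$ be the cone generated by the ternary $v$ with $q\cdot v>0$. It is pointed and full-dimensional. The functional $W$ is non-negative on its generators, and vanishes exactly on those in $\{1\}\times S$. So the cone over $\operatorname{conv}(S)$ is a face of $C$. Each facet of this face is its intersection with a facet of $C$. Hence $C$ has at least as many facets as $\operatorname{conv}(S)$.

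Changing the signs of coordinates preserves the set of ternary vectors, so we may assume that $q$ is positive. It then induces an additive linear order. The cone generated by its credal set is the dual of $C$, so its extreme points correspond to the facets of $C$. ∎

**Proof of Lemma 5.** Suppose that $\iota(c,b,y)$ is ternary. Reading the first line of (3) backwards shows that $\bar c_d,\bar c_{d-1},\dots,\bar c_1$ are integers. Reading it forwards gives $\bar c_1\in\{0,1\}$, and then inductively $\bar c_{j+1}\in\{0,1\}$ and $\bar c_j+\bar c_{j+1}\le1$. These are the conditions on $c$ in (4).

The second line gives $b_i\in\{0,1\}$. In the third, $y_{ij}$ is an integer with $b_i+b_j-2y_{ij}\in\{0,1\}$, so $y_{ij}=b_ib_j$. Conversely, every point that satisfies (4) has a ternary image.

Now suppose that the linear part of $\iota$ sends an increment $(\delta c,\delta b,\delta y)$ to a ternary vector. As above, all increments are integers. An even integer in $\{-1,0,1\}$ is zero. This gives successively $\delta\bar c_1=\dots=\delta\bar c_d=0$, then $\delta b=0$, and then $\delta y=0$. Hence $\iota$ is injective and $\mathcal A$ is separated. ∎

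**Proof of Lemma 6.** Let $S$ be the set of solutions, and write $k:=\sum_jc_j=\omega\cdot b$. Every integer from $0$ to $d$ is of the form $\omega\cdot b$, so every $c$ allowed by (4) occurs in $S$. On $S$ we have

$$
k^2=\sum_i\omega_i^2b_i+2\sum_{i<j}\omega_i\omega_jy_{ij}.
$$

For an alternating permutation $\sigma$, the function

$$
f_\sigma:=\sum_{j=1}^d\sigma_jc_j-\frac{k(k+1)}2
$$

is therefore the restriction to $S$ of an affine function. It is non-negative, and it vanishes exactly when $c=c^{(k)}$, the indicator of $\{j:\sigma_j\le k\}$.

Because $\sigma$ is alternating, each of $c^{(0)},\dots,c^{(d)}$ is allowed by (4). Thus the zero set $S_\sigma$ of $f_\sigma$ determines $\sigma$. Also $S_\sigma\ne S$: since $d\ge3$, there is a second alternating permutation, and it has a different vector $c^{(k)}$ for some $k$.

To prove that $S_\sigma$ spans a facet, it remains to show that every affine function $f$ that vanishes on $S_\sigma$ agrees on $S$ with a multiple of $f_\sigma$. On $S$ we can write $f=a\cdot c-Q(b)$, where $Q$ is a multilinear polynomial of degree at most two. Put $g(k):=a\cdot c^{(k)}$. As $f$ vanishes on $S_\sigma$,

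$$
Q(b)=g(\omega\cdot b)\quad\text{for all }b\in\{0,1\}^L\text{ with }\omega\cdot b\le d. \tag{5}
$$

Let $\lambda$ be the coefficient of $b_1b_2$ in $Q$. For $0\le k\le d-2$, let $b_3,\dots,b_L$ be the binary digits of $k$, and take the alternating sum of (5) over the four values of $(b_1,b_2)$. Since $Q$ has degree at most two, this gives

$$
g(k+2)-2g(k+1)+g(k)=\lambda.
$$

Together with $g(0)=0$, this yields $g(k)=\lambda k(k+1)/2+\mu k$ for some $\mu$. Hence $a_j=g(\sigma_j)-g(\sigma_j-1)=\lambda\sigma_j+\mu$.

Finally, (5) applies to every point of $S$, so on $S$ we have $f=a\cdot c-g(k)=\lambda f_\sigma$. ∎

**Proof of Theorem 7.** We have $2^{L-2}\ge d$, and (3) has $n-1$ coordinates. Lemmas 4–6 give the required order. Since $d!\ge n!/n^{n-d}$ and $n-d=O(\log^2n)$, the asymptotic formula for $E_d$ gives the lower bound in (1). The upper bound is Corollary 3. ∎

**Proof of Lemma 8.** Since $P$ is bounded and full-dimensional with $d\ge1$, the homogenised inequalities $u_k\ge0$ define exactly the cone over $P$. Equivalently, the $u_k$ span the space of affine functions, and a linear functional $\chi$ on that space satisfies $\chi(u_k)\ge0$ for all $k$ exactly when it is a non-negative multiple of evaluation at a point of $P$.

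Each $g_i$ is one-signed, so after changing signs we may assume that $g_i\ge0$ on $P$. Let $s:=\lceil\log_2N\rceil+1$. Let $\nu_1,\dots,\nu_{s-1}$ be the first terms of $1,1,2,4,\dots$, and choose $\nu_s$ so that the total is $N$. Every $\nu_j$ with $j>1$ is then a sum of earlier terms, each used at most once, and every integer from $0$ to $N$ is a subset sum.

Take atoms $(i,j)$, for $i\le r$ and $j\le s$, with weights $\nu_jg_i$. Write $g(A)$ for the total weight of an event $A$, and define

$$
\mathcal C:=\{(A,B):g(A)\ge g(B)\text{ on }P\}.
$$

Each difference $g(A)-g(B)$ is a combination of the $g_i$ with coefficient vector in $Z$, and all vectors in $Z$ arise in this way. By item 1, $\mathcal C$ is complete.

Let $p$ be a non-negative vector that satisfies all judgements, and put $p_i:=p(i,1)$. The ties among the atoms $(i,1),\dots,(i,s)$ force $p(i,j)=\nu_jp_i$. By item 3, the ties also force the $p_i$ to satisfy every linear relation among the $g_i$. By item 2, the $g_i$ span the affine functions. So $p_i=\chi(g_i)$ for a unique linear functional $\chi$, and item 2 gives $\chi(u_k)\ge0$ for all $k$.

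Conversely, evaluation at any point of $P$ gives a non-negative vector that satisfies all judgements. Thus $\chi\mapsto(\nu_j\chi(g_i))_{i,j}$ is a linear isomorphism from the cone over $P$ onto the cone generated by $\mathcal M_{\mathcal C}$. ∎

For the size estimates below we use three standard facts [15, Chapters 3, 5 and 10]. Kernels and inverses of rational matrices have descriptions of polynomial size. An invertible rational matrix can be made upper triangular by left multiplication with a unimodular integer matrix of polynomial size. Each vertex of a rational polytope has size polynomial in the dimension and in the largest size of a single defining inequality.

**Proof of Lemma 9.** Write $\langle\theta\rangle$ for the distance from a real number $\theta$ to the nearest integer. Put

$$
Q:=1+\max_{a\in Y}\|a\|,\qquad\delta:=\frac1{4|Y|},\qquad\alpha:=\frac{1-\delta}2\in\Big(\frac14,\frac12\Big).
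$$

Say that $\xi\in[0,1]^m$ *removes* $c$ if $\langle\xi\cdot c\rangle>\alpha$ while $\langle\xi\cdot a\rangle<\alpha$ for all $a\in Y$.

Let $c\in\mathbb Z^m$ not be harmless, and choose $\xi$ uniformly at random. As $c\neq 0$, the event $\langle\xi\cdot c\rangle>\alpha$ has probability $\delta$. We bound the probability that it occurs together with $\langle\xi\cdot a\rangle\ge\alpha$ for a given $a\in Y$.

- If $a$ is not parallel to $c$, then $\xi\cdot a$ and $\xi\cdot c$ are independent and uniform modulo one. The probability is $\delta^2$.
- If $a$ is parallel to $c$, then $a=e_k$ and $c=je_k$ with $|j|\ge2$; this happens for at most one $a$. Now $\xi_k$ must lie in an interval of length $\delta$. Its image under multiplication by $j$ meets $\{\theta:\langle\theta\rangle>\alpha\}$ in a set of measure at most $(|j|\delta+1)\delta$. The probability is therefore at most $\delta^2+\delta/2$.

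So $\xi$ removes $c$ with probability at least $\delta-|Y|\delta^2-\delta/2=\delta/4$.

Choosing greedily, we find $\xi^1,\dots,\xi^\ell$, with $\ell=O(|Y|\,m\log(2Q+1))$, that together remove every integer $c\in[-Q,Q]^m$ that is not harmless. Each $\xi^i$ removes at least one such vector, so $\langle\xi^i\cdot a\rangle<\alpha$ for all $a\in Y$.

Once the relevant integer parts are fixed, the conditions on $\xi^i$ are strict linear inequalities, each of polynomial size. The closure of their solution set in $[0,1]^m$ is a full-dimensional polytope. Replacing $\xi^i$ by the barycentre of $m+1$ affinely independent vertices of this polytope makes it rational and of polynomial size.

Let $J$ be the all-ones matrix of order $4$, and let $H:=(J-2I)\otimes(J-2I)$. This matrix has order $16$ and entries $\pm1$, and it satisfies $H^{\mathsf T}H=16I$ and $H\mathbf 1=4\cdot\mathbf 1$. For real $\theta$ and $t\in\mathbb Z^{16}$,

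$$
\|H(\theta\mathbf 1-t)\|\ge\tfrac14\|H(\theta\mathbf 1-t)\|_2=\|\theta\mathbf 1-t\|_2\ge4\langle\theta\rangle. \tag{6}
$$

Equality holds throughout when $t=j\mathbf 1$, with $j$ an integer nearest to $\theta$.

Put $h:=16\ell$ and, for $t=(t^1,\dots,t^\ell)$, define

$$
\Phi(c,t):=\Big(\frac cQ,\ \frac{H((\xi^1\cdot c)\mathbf 1-t^1)}{4\alpha},\ \dots,\ \frac{H((\xi^\ell\cdot c)\mathbf 1-t^\ell)}{4\alpha}\Big).
$$

This map is block triangular and invertible.

If $(c,t)$ is an integer vector with $\|\Phi(c,t)\|\le1$, then $\|c\|\le Q$ and, by (6), no $\xi^i$ removes $c$. This proves item 1. Item 2 holds because $4\alpha>1$. Item 3 follows from $\|a\|<Q$ and the equality case of (6). ∎

**Proof of Lemma 10.** Choose a unimodular $U$ of polynomial size such that $U\Phi$ is upper triangular. Let $\Pi$ be the cyclic shift given by $\Pi e_i=e_{i+1}$ for $i\le s$ and $\Pi e_{s+1}=e_1$. Put $\Gamma:=(U^{-1}\oplus1)\Pi$. Then

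$$
(U\oplus1)\Psi_N=N(U\Phi\oplus0)+\Pi.
$$

The last column of this matrix is $e_1$. Deleting that column and the first row leaves an upper triangular matrix with unit diagonal. Hence the determinant is $\pm1$. ∎

**Proof of Theorem 11.** A single point is the credal set on one atom. Otherwise, a coordinate projection that is injective on the affine hull, followed by a rescaling of the inequalities, brings us to the setting of Section 5 with a polynomial increase in size.

Take $\Phi$ from Lemma 9 and $\Gamma$ from Lemma 10, and put $r:=m+h+1$. Let $D$ be the least common denominator of the entries of $\Phi$, and let $N$ be a large multiple of $D$. Then $\Psi_N$ is a bijection of $\mathbb Z^r$.

Write vectors in $\mathbb R^r$ as $(z,j)=(c,t,j)$, and define

$$
\varphi(c,t,j):=j+c\cdot u,\qquad g_i:=\varphi(\Psi_N^{-1}e_i).
$$

Thus $v\cdot g=\varphi(\Psi_N^{-1}v)$. We verify the conditions of Lemma 8.

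*Items 2 and 3.* The kernel of $\varphi$ is spanned by the integer vectors $(0,e_i,0)$ for $i\le h$ and $(a,t_a,-a\cdot u)$ for $a\in R$. Moreover $\varphi(e_k,t_{e_k},0)=u_k$. By Lemma 9, each of these vectors $(z,j)$ satisfies $\|\Phi z\|\le1-1/D$. Its image under $\Psi_N$ therefore lies in $Z$ as soon as

$$
N\ge D\,\|\Gamma(z,j)\|. \tag{7}
$$

*Item 1.* Let $\gamma$ be the least integer that bounds $m$ and the operator norms of $\Gamma$ and $\Phi^{-1}$. Assume that

$$
N>8\gamma^3D. \tag{8}
$$

Take $v\in Z$, and let $(z,j):=\Psi_N^{-1}v\in\mathbb Z^r$. From $\|v\|\le N$ we obtain

$$
\|\Phi z\|\le1+\frac{\gamma(\|z\|+|j|)}N. \tag{9}
$$

Since $\|z\|\le\gamma\|\Phi z\|$ and $\gamma^2/N\le\frac12$, it follows that $\|z\|\le2\gamma+2\gamma^2|j|/N$. We distinguish two cases.

- Suppose that $|j|\ge4\gamma^2$. On $P$ we have $|c\cdot u|\le m\|z\|\le2\gamma^2+|j|/2\le|j|$. So $v\cdot g=j+c\cdot u$ is one-signed.
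- Suppose that $|j|<4\gamma^2$. Then $\|z\|\le4\gamma$, and (9) gives $\|\Phi z\|\le1+8\gamma^3/N<1+1/D$. The entries of $\Phi z$ are multiples of $1/D$, so $\|\Phi z\|\le1$. By Lemma 9, $c$ is harmless, and again $v\cdot g$ is one-signed.

Lemma 8 now gives the assessment. The number $r$ is polynomial, and all quantities in the finitely many lower bounds (7) and (8) have polynomial size. We can therefore choose $N$ so that the number of atoms, $r(\lceil\log_2N\rceil+1)$, is polynomial. ∎

**Proof of Corollary 12.** The first statement follows from Theorem 11 and Lemma 1. For the second, apply Theorem 11 to $\mathcal M_{\mathcal C}$, which is defined by $m+n+2$ inequalities with coefficients in $\{-1,0,1\}$. ∎
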